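\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\CC}{{\mathcal{C}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Colorings of finite grids: Gallai numbers of cubes \\ beyond Rankin's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
The Gallai number $\Gamma(\{0,1\}^n,c)$ is the side of the smallest grid that contains a monochromatic axes-parallel $n$-cube under every $c$-coloring. For fixed $n$, Rankin's construction shows that its logarithm is at least a constant times $(\log c)^n$. We improve the exponent $n$ in every dimension $n \geq 3$. For the three-dimensional cube we obtain $4$ instead of $3$. For large $n$ we obtain $(\frac14-o(1))\,n\log_2 n$, so the exponent is superlinear in the dimension. The colorings come from a general criterion on hyperplane sections, and we show that $n\log n$ is the largest order of magnitude this criterion can give for cubes. We also get large cube-free subsets of grids, and colorings of Euclidean space that avoid monochromatic axes-parallel cubes in a long range of sizes.

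\vspace{2mm}

{\bf M.S.C.-Classification}: 05D10, 11B25, 05C15, 52C10
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Van der Waerden's Theorem on arithmetic progressions extends to every finite lattice configuration. Write $[N]=\{0,1,\dots,N-1\}$, and call $[N]^n$ the {\bf grid of side} $N$. A {\bf homothetic image} of $A\subset\Z^n$ is a set $x+dA$, where $x\in\Z^n$ and $d$ is a positive integer. The extension, published by Rado \cite{Rado}, reads as follows.

\begin{theo}[Gallai]
For every finite $A\subset\Z^n$ and every $c$ there is an $N$ such that each $c$-coloring of $[N]^n$ makes some homothetic image of $A$ monochromatic.
\end{theo}

Dumitru and Prunescu \cite{DP} call the least such $N$ the {\bf Gallai Homothety Number} $\Gamma(A,c)$. By computer search they determine it for two colors when $A$ is a triangle, a square or one of several rectangles, and they ask for other methods and for proofs that can be read by a human. For the cubes
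$$Q_n=\{0,1\}^n$$
their search gives $\Gamma(Q_3,2)\geq181$. We study how large the Gallai numbers of cubes are when the number of colors grows. All logarithms are to base $2$.

The standard source of lower bounds is projection. The map $x\mapsto x_1+2x_2+\dots+2^{n-1}x_n$ sends every homothetic image of $Q_n$ to an arithmetic progression of length $2^n$. For instance, one can $2$-color $11495$ consecutive integers with no monochromatic progression of length $8$, see \cite{HHLM}. Since $11495=7\cdot1642+1$, this already gives $\Gamma(Q_3,2)\geq1644$. For many colors one uses Rankin's extension \cite{Rankin} of Behrend's construction \cite{B}, see also \L aba and Lacey \cite{LL}. It colors $[N]$ with $2^{O((\log N)^{1/\lceil\log k\rceil})}$ colors and no monochromatic progression of length $k$. Hence
\begin{equation}\label{eq:rankin}
\log\Gamma(Q_n,c)\geq\kappa_n(\log c)^n
\end{equation}
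for some $\kappa_n>0$.

To our knowledge, the exponent in (\ref{eq:rankin}) is the best one in the literature. The recent constructions for three-term progressions \cite{EHPS} and for corners \cite{LS,G,HPSSS} improve constants, but keep the exponents of Behrend and Rankin. The superexponential bounds for van der Waerden numbers in \cite{FH,O} concern progressions of growing length. Boxes whose edges may have different lengths, as in \cite{CFP}, lead to a different problem.

We show that projection gives the wrong exponent for cubes, starting with dimension three.

\begin{theo}\label{th:three}
There is a $\kappa>0$ such that for all $c\geq2$,
$$\log\Gamma(Q_3,c)\geq\kappa(\log c)^4 .$$
More generally, for every $n$ there is a $\kappa_n>0$ such that $\log\Gamma(Q_n,c)\geq\kappa_n(\log c)^{n+\lfloor n/3\rfloor}$ for all $c\geq2$.
\end{theo}

Our main result is that the exponent in (\ref{eq:rankin}) can be multiplied by a factor tending to infinity with $n$.

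\begin{theo}\label{th:main}
For every $\varepsilon>0$ and every $n\geq n_0(\varepsilon)$ there is a $\kappa_n>0$ such that for all $c\geq2$,
$$\log\Gamma(Q_n,c)\geq\kappa_n(\log c)^{(1/4-\varepsilon)\,n\log n}.$$
\end{theo}

The constants $\kappa_n$ are very small. The theorems improve (\ref{eq:rankin}) when $c$ is large in terms of $n$, and they give nothing new for $c=2$.

The method can be described as follows. In one round of Rankin's construction, an integer is replaced by the sum of the squares of its digits. The numbers become much smaller, and the exponent gains $1$. In exchange, a polynomial image of the configuration becomes a polynomial image of twice the degree, so the process stops after about $\log|A|$ rounds. We apply these rounds to polynomials instead of integers. After some rounds we take a gradient. On a suitable hyperplane section of $A$ this brings the degree back to $1$, and the process can start again. It remains to find a long sequence of good sections of the cube. For this we use a device from Lindstr\"om's work on coin weighing \cite{L}.

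Sections \ref{sec:linear} and \ref{sec:sections} contain the general construction. Theorem \ref{th:three} is proved in Section \ref{sec:three}, and Theorem \ref{th:main} in Section \ref{sec:high}. In Section \ref{sec:limit} we prove that our criterion cannot give $Q_n$ an exponent above $(2+o(1))\,n\log n$. This limits the method only. Section \ref{sec:geometry} draws geometric consequences. The proofs are self-contained and use no computer.

{\bf Open question 1}: {\it Does Theorem \ref{th:main} hold with an exponent growing faster than $n\log n$?}

{\bf Open question 2}: {\it Can the exponent $2$ in (\ref{eq:rankin}) be improved for the square $Q_2$?}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Linear conditions}\label{sec:linear}

We first need a version of Behrend's way of preventing carries. {\it If some integer vectors satisfy a system of linear equations, can a coloring force their digits to satisfy the same system?} This is possible when the system is invariant under translation.

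For $v\in[q^D]^r$ write $v=\sum_{l<D}q^l\,v^{(l)}$, with digit vectors $v^{(l)}\in[q]^r$.

\begin{lemma}\label{lemma:digits}
Let $A$ be a non-empty finite set, and let $W$ be a linear subspace of $(\Q^r)^A$ that contains all constant families. There is an integer $M$, depending only on $W$, with the following property. For all $q\geq2$ and $D\geq1$ one can color $[q^D]^r$ with at most $M^{rD}$ colors so that, whenever a family $(v_a)_{a\in A}\in W$ of points of $[q^D]^r$ is monochromatic, all its digit families $(v_a^{(l)})_{a\in A}$ belong to $W$.
\end{lemma}

{\bf Proof}: Write $W$ as the common kernel of finitely many linear functionals with integer coefficients. Let $M\geq1$ bound the sum of the absolute values of the coefficients of each of them. Color $v$ with the list of the $rD$ numbers $\lfloor Mv_i^{(l)}/q\rfloor$.

Let $(v_a)\in W$ be monochromatic. Take one of the functionals, and let $\delta_l\in\Z$ be its value on $(v_a^{(l)})_a$. Fix $a_0\in A$. Subtracting the constant family $v_{a_0}^{(l)}$ does not change this value, and it leaves entries of absolute value less than $q/M$. So $|\delta_l|<q$. On the other hand, $\sum_lq^l\delta_l=0$, so the first non-zero $\delta_l$ would be divisible by $q$. Hence all $\delta_l$ vanish. \qed

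%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Monochromatic copies and sections}\label{sec:sections}

For the induction we forbid slightly more than homothetic images. A {\bf copy} of a finite set $A\subset\Z^n$ is a set $x+dA\subset\Z^n$ with $x\in\Q^n$ and $d\in\Q\setminus\{0\}$.

Let $E$ be a positive integer. We say that $A$ {\bf admits the exponent} $E$ if there is a $C>0$ such that, for every integer $D\geq1$, the grid of side $2^{D^E}$ has a coloring with at most $2^{CD}$ colors and no monochromatic copy of $A$. In this case
\begin{equation}\label{eq:exponent}
\log\Gamma(A,c)\geq(2C)^{-E}(\log c)^E\qquad\text{for all }c\geq2.
\end{equation}
Indeed, for $c\geq2^C$ one takes $D=\lfloor(\log c)/C\rfloor$, and for smaller $c$ it suffices that $\Gamma(A,c)\geq2$.

We identify a pair $\lambda=(\xi,z)\in\Q^n\times\Q$ with the affine function $\lambda(a)=z-\xi\cdot a$. The constant function $1$ is the pair $\one=(0,1)$. The {\bf section} of $A$ by $\lambda$ is
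$$A_\lambda=\{a\in A\mid\lambda(a)=0\}.$$
A {\bf form} is a homogeneous polynomial with rational coefficients. A form $G(\xi,z)$ can be evaluated at affine functions. If it has degree $m$, then $G(\one)$ is its coefficient of $z^m$.

We now define classes $\CC_0,\CC_1,\dots$ of finite lattice sets. The class $\CC_0$ consists of all non-empty ones. For $E\geq1$, a set $A$ belongs to $\CC_E$ if the following holds for some $j\in\{1,\dots,E\}$.
\begin{quote}
{\bf (S)} For every form $G(\xi,z)$ of degree less than $2^j$ with $G(\one)\neq0$, there is a $\lambda$ such that $G(\lambda)\neq0$ and $A_\lambda\in\CC_{E-j}$.
\end{quote}
By induction on $E$, the members of $\CC_E$ are non-empty (take $G=1$), and a finite superset of a member is again a member.

\begin{theo}\label{th:criterion}
If $E\geq1$ and $A\in\CC_E$, then $A$ admits the exponent $E$.
\end{theo}

{\bf Proof}: We use induction on $E$. Let $j$ be as in (S), and put $h=\min(j,E-1)$. Constants may depend on $A$ and $E$, but not on $D$.

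\medskip\noindent{\bf The rounds.}
To every point $x$ of the grid of side $2^{D^E}$ we attach forms $F_{0,x},\dots,F_{h,x}$ in the variables $\xi$ alone. The form $F_{i,x}$ is zero or has degree $2^i$. Its coefficients are non-negative integers less than $2^{K_iD^{E-i}}$, for an integer constant $K_i$. Let $r_i$ be the number of monomials of degree $2^i$ in $\xi$.

Start with $F_{0,x}=\xi\cdot x$ and $K_0=1$. For $i<h$ put $q_i=2^{K_iD^{E-i-1}}$, expand all coefficients of $F_{i,x}$ in base $q_i$, and define
$$F_{i,x}=\sum_{l<D}q_i^l\,F_{i,x}^{(l)},\qquad F_{i+1,x}=\sum_{l<D}\big(F_{i,x}^{(l)}\big)^2 .$$
The new coefficients are less than $Dr_iq_i^2$. As $E-i-1\geq1$, we may take $K_{i+1}=2K_i+r_i+1$.

Let $W_i$ be the linear space of all families $\big(P(\xi,\xi\cdot a)\big)_{a\in A}$, where $P(\xi,z)$ is zero or a form of degree $2^i$. It contains the constant families, because $P$ need not involve $z$. Lemma \ref{lemma:digits}, applied to $W_i$ and $q_i$, assigns a color to the coefficient vector of $F_{i,x}$. The first part of the color of $x$ is the list of these colors for $i<h$. It takes $2^{O(D)}$ values.

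Suppose that the first part of the color is constant on a copy $x+dA$ in the grid. We claim that for every $i\leq h$ there is a form $P_i(\xi,z)$ of degree $2^i$ with
\begin{equation}\label{eq:invariant}
P_i(\one)\neq0,\qquad F_{i,\,x+da}(\xi)=P_i(\xi,\xi\cdot a)\quad\text{for all }a\in A.
\end{equation}
For $i=0$ take $P_0=\xi\cdot x+dz$. Let $P_i$ be given, with $i<h$. By Lemma \ref{lemma:digits} there are forms $P_{i,l}$, each zero or of degree $2^i$, such that $F^{(l)}_{i,\,x+da}(\xi)=P_{i,l}(\xi,\xi\cdot a)$ for all $a\in A$. The difference $G=P_i-\sum_lq_i^lP_{i,l}$ vanishes at all pairs $(\xi,\xi\cdot a)$ with $a\in A$, that is, at every $\lambda$ whose section is non-empty. Since $2^i<2^j$, condition (S) gives $G(\one)=0$. So some $P_{i,l}(\one)$ is non-zero. Therefore $P_{i+1}=\sum_lP_{i,l}^2$ satisfies (\ref{eq:invariant}), and the claim follows.

\medskip\noindent{\bf The case $j=E$.}
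Here $h=E-1$, so there are only $2^{O(D)}$ possible forms $F_{h,x}$. We take $F_{h,x}$ itself as the second part of the color of $x$. On a monochromatic copy all these forms equal one form $F(\xi)$. Then $P_h(\xi,z)-F(\xi)$ has degree $2^{j-1}$, is non-zero at $\one$, and vanishes at every $\lambda$ whose section is non-empty. This contradicts (S).

\medskip\noindent{\bf The case $j<E$.}
Here $h=j$. By scaling, the function $\lambda$ in (S) can be taken in $\Z^{n+1}$. It can even be taken in a finite set $\Lambda$ independent of $G$. Indeed, the evaluations at the integer $\lambda$ with $A_\lambda\in\CC_{E-j}$ are linear functionals on the finite-dimensional space of polynomials of degree less than $2^j$, so finitely many of them span all the others.

For $\lambda=(\xi_0,z_0)\in\Lambda$ define
$$\pi_\lambda(x)=(\nabla F_{j,x})(\xi_0)\in\Z^n .$$
The values of $\pi_\lambda$ lie in a translate of the grid of side $2^{(KD)^{E-j}}$, for an integer constant $K$. By induction, this translate has a coloring $\chi_\lambda$ with $2^{O(D)}$ colors and no monochromatic copy of $A_\lambda$. The second part of the color of $x$ is the list $\big(\chi_\lambda(\pi_\lambda(x))\big)_{\lambda\in\Lambda}$. Altogether we have used $2^{O(D)}$ colors.

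Suppose that $x+dA$ is monochromatic. The form $G=\partial P_j/\partial z$ has degree $2^j-1$, and $G(\one)=2^jP_j(\one)\neq0$. So there is a $\lambda=(\xi_0,z_0)\in\Lambda$ with $G(\lambda)\neq0$. For $a\in A_\lambda$ we have $\xi_0\cdot a=z_0$, and the chain rule applied to (\ref{eq:invariant}) gives
$$\pi_\lambda(x+da)=(\nabla_\xi P_j)(\lambda)+G(\lambda)\,a .$$
These points form a copy of $A_\lambda$ that is monochromatic under $\chi_\lambda$, a contradiction. \qed

\begin{lemma}\label{lemma:product}
If $A\in\CC_E$ and $B\in\CC_{E'}$, then $A\times B\in\CC_{E+E'}$.
\end{lemma}

{\bf Proof}: We use induction on $E+E'$, the case $E=E'=0$ being clear. By symmetry let $E\geq1$, and let $j$ be as in (S) for $A$. Given a form $G$ as in (S) for the product, restrict it to the affine functions that depend only on the first factor. We obtain such a function $\lambda$ with $G(\lambda)\neq0$ and $A_\lambda\in\CC_{E-j}$. Then $(A\times B)_\lambda=A_\lambda\times B\in\CC_{E+E'-j}$. \qed

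%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Triangles and three-dimensional cubes}\label{sec:three}

For triangles the criterion gives back Behrend's exponent.

\begin{lemma}\label{lemma:triangle}
A finite lattice set with at least two points belongs to $\CC_1$. If it contains three non-collinear points, it belongs to $\CC_2$.
\end{lemma}

{\bf Proof}: Let $E\in\{1,2\}$, and let $a_0,\dots,a_E$ be affinely independent points of the set. Choose rational affine functions with $\lambda_0+\dots+\lambda_E=\one$ such that $\lambda_i$ vanishes at all these points except $a_i$. A form of degree at most $1$ that is non-zero at $\one$ is non-zero at some $\lambda_i$. The section by $\lambda_i$ has at least $E$ points. This proves (S) with $j=1$, first for $E=1$ and then for $E=2$. \qed

\medskip

For the cube we use fourteen planes: the six faces, and the eight planes through the three neighbors of a vertex.

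\begin{theo}\label{th:Q3}
The cube $Q_3$ belongs to $\CC_4$.
\end{theo}

{\bf Proof}: The affine functions $\sigma_i(a)=2a_i-1$ take the values $\pm1$ on $Q_3$. Each of the six functions $\one\pm\sigma_i$ vanishes on a face. Each of the eight functions $\one\pm\sigma_1\pm\sigma_2\pm\sigma_3$ vanishes at three non-collinear vertices. By Lemma \ref{lemma:triangle}, these fourteen sections belong to $\CC_2$.

Let $e_1,e_2,e_3$ be the unit vectors. Every polynomial $g(\tau_1,\tau_2,\tau_3)$ of degree at most $3$ satisfies
$$16\,g(0)=4\sum_{i=1}^3\big(g(e_i)+g(-e_i)\big)-\sum_{\tau\in\{-1,1\}^3}g(\tau).$$
Indeed, for $g=1$ this says $16=24-8$, and for $g=\tau_i^2$ it says $0=8-8$. Every other monomial has an odd exponent, and then both sides are zero.

Let $G$ be a form of degree less than $4$ with $G(\one)\neq0$. The identity, applied to $g(\tau)=G(\one+\sum_i\tau_i\sigma_i)$, shows that $G$ is non-zero at one of the fourteen functions. This is (S) with $E=4$ and $j=2$. \qed

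\medskip

{\bf Proof of Theorem \ref{th:three}}: The cube $Q_n$ is a product of $\lfloor n/3\rfloor$ factors $Q_3\in\CC_4$ and $n-3\lfloor n/3\rfloor$ factors $Q_1\in\CC_1$. By Lemma \ref{lemma:product} it belongs to $\CC_{n+\lfloor n/3\rfloor}$. Apply Theorem \ref{th:criterion} and (\ref{eq:exponent}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Cubes of high dimension}\label{sec:high}

We want to apply (S) almost $n$ times in succession, each time with $j$ close to $\frac14\log n$. The first ingredient is a long list of linear functionals, each of which takes many values on the vertices where all earlier ones vanish. It is the M\"obius function construction of Lindstr\"om \cite{L}, stated in the form that we need.

\begin{lemma}\label{lemma:flag}
Let $1\leq j<k$ and $L=2^k$. Let $\ell$ be the number of subsets of $\{1,\dots,k\}$ with more than $j$ elements. There are linear functionals $\varphi_1,\dots,\varphi_\ell$ on $\Q^L$ and vectors $f_{p,v}\in\{0,1\}^L$, for $1\leq p\leq\ell$ and $1\leq v\leq2^j$, such that
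$$\varphi_1(f_{p,v})=\dots=\varphi_{p-1}(f_{p,v})=0,\qquad\varphi_p(f_{p,v})=v .$$
\end{lemma}

{\bf Proof}: Regard a vector of $\Q^L$ as a function $f$ on the subsets $X$ of $\{1,\dots,k\}$. List the subsets with more than $j$ elements as $S_1,\dots,S_\ell$, in order of non-increasing size, and put
$$\varphi_p(f)=\sum_{X\subseteq S_p}(-1)^{|X|}f(X).$$
The set $S_p$ has at least $2^j$ subsets of even size. Choose $v$ of them. Let $f_{p,v}(X)=1$ if $X\cap S_p$ is a chosen subset, and $f_{p,v}(X)=0$ otherwise. Then $\varphi_p(f_{p,v})=v$. If $p'<p$, then $S_{p'}$ has an element outside $S_p$. Adding this element to $X$ or removing it does not change $f_{p,v}(X)$, so the terms of $\varphi_{p'}(f_{p,v})$ cancel in pairs. \qed

\medskip

There is a conflict in using this list. To escape a form of high degree we must be able to prescribe many different values of $\varphi_p$, but to go on with $\varphi_{p+1}$ we need the value $0$. The second ingredient resolves it. We work with many parallel layers of the cube at once. A form of degree less than $m$ can force a non-zero value in fewer than $m$ layers, and in the other layers the list remains usable.

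\begin{theo}\label{th:Qn}
As $n\to\infty$, the cube $Q_n$ belongs to $\CC_E$ for some $E=(\frac14-o(1))\,n\log n$.
\end{theo}

{\bf Proof}: Let $n$ be large, and put
$$k=\Big\lfloor\tfrac12\log n\Big\rfloor,\qquad j=\Big\lfloor\tfrac k2-k^{2/3}\Big\rfloor,\qquad m=2^j .$$
Take $L$, $\ell$, $\varphi_p$ and $f_{p,v}$ from Lemma \ref{lemma:flag}. By Chebyshev's inequality, $\ell=(1-o(1))L$. The numbers of layers, of blocks and of steps will be
$$s=\lfloor n/k\rfloor+1,\qquad b=\lfloor(n-s)/L\rfloor,\qquad R=(b-km^2)\,\ell .$$
Since $L\leq\sqrt n$, we have $bL=(1-o(1))n$ and $b\geq(1-o(1))\sqrt n$. Also $km^2\leq k\,4^{-k^{2/3}}\sqrt n=o(b)$. Hence
$$R\leq n,\qquad R=(1-o(1))\,n,\qquad jR=\big(\tfrac14-o(1)\big)\,n\log n .$$
We prove that $Q_{s+bL}\in\CC_{jR}$. As $s+bL\leq n$, Lemma \ref{lemma:product} with $E'=0$ then gives $Q_n\in\CC_{jR}$.

\medskip\noindent{\bf States.}
Write the points of $Q_{s+bL}$ as $(y,x_1,\dots,x_b)$, with $y\in\{0,1\}^s$ and with {\bf blocks} $x_\beta\in\{0,1\}^L$. The points whose part $y$ is the unit vector $e_i$ form the {\bf layer} $i$. For $0\leq p\leq\ell$ let
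$$V_p=\{f\in\{0,1\}^L\mid\varphi_1(f)=\dots=\varphi_p(f)=0\}.$$
These sets decrease, they all contain $0$, and $f_{p,v}\in V_{p-1}$.

For $0\leq t\leq R$, a {\bf state of age} $t$ consists of:
\begin{enumerate}
\item counters $p_1,\dots,p_b\in\{0,\dots,\ell\}$ with sum $t$;
\item sets $U_1,\dots,U_s\subseteq\{1,\dots,b\}$ with $\sum_i|U_i|\leq tm$;
\item a vector $w_{i,\beta}\in\{0,1\}^L$ for every $i$ and every $\beta\in U_i$.
\end{enumerate}
The counter $p_\beta$ is the number of functionals already used on the block $\beta$. The set $U_i$ lists the blocks whose value has been fixed in the layer $i$. We keep only the layers in
$$I=\{i\mid\ |U_i|<km\},$$
and define the {\bf set of the state} by
$$A=\bigcup_{i\in I}\big\{(e_i,x_1,\dots,x_b)\ \big|\ x_\beta=w_{i,\beta}\text{ for }\beta\in U_i,\ \ x_\beta\in V_{p_\beta}\text{ for }\beta\notin U_i\big\}.$$
At most $tm/(km)\leq n/k<s$ layers are outside $I$, so $I$ and $A$ are non-empty.

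We show by downward induction on $t$ that {\it the set of every state of age $t$ belongs to $\CC_{j(R-t)}$}. This suffices, because the set of the state of age $0$ is a subset of $Q_{s+bL}$. For $t=R$ the statement only says that $A$ is non-empty.

Let $t<R$, and let $G$ be a form of degree less than $m$ with $G(\one)\neq0$. To verify (S), it is enough to find a $\lambda$ with $G(\lambda)\neq0$ such that $A_\lambda$ contains the set of a state of age $t+1$.

\medskip\noindent{\bf Choice of the layers.}
Fix $i_0\in I$. Put $\eta_i=y_i$ for $i\in I\setminus\{i_0\}$, and $\eta_{i_0}=\one-\sum_{i\in I\setminus\{i_0\}}y_i$. These affine functions have sum $\one$, and on $A$ we have $\eta_i=y_i$ for every $i\in I$.

On $\{0,1\}^I$ the function $\tau\mapsto G(\sum_i\tau_i\eta_i)$ is given by a multilinear polynomial of degree less than $m$. This polynomial is non-zero at $(1,\dots,1)$. Let $T\subseteq I$ be a minimal set such that the monomial $\prod_{i\in T}\tau_i$ has a non-zero coefficient. This coefficient is the value of the polynomial at the indicator vector of $T$. So
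$$|T|<m,\qquad G(\eta)\neq0\quad\text{for }\eta=\sum_{i\in T}\eta_i .$$

\medskip\noindent{\bf Choice of the block.}
The sets $U_i$ with $i\in T$ contain fewer than $km^2$ blocks in total. At most $t/\ell<b-km^2$ counters are equal to $\ell$. Hence there is a block $\beta$ with $p_\beta<\ell$ and $\beta\notin U_i$ for all $i\in T$. Put $p=p_\beta+1$, and define the linear function
$$\psi=\varphi_p(x_\beta)-\sum_{i\in I,\ \beta\in U_i}\varphi_p(w_{i,\beta})\,y_i .$$

\medskip\noindent{\bf Choice of the section.}
The polynomial $\theta\mapsto G(\eta-\theta\psi)$ has degree less than $m$ and is non-zero at $\theta=0$. So it cannot vanish at all of $1,\frac12,\dots,\frac1m$. Choose $v\in\{1,\dots,m\}$ such that
$$G(\lambda)\neq0\quad\text{for }\lambda=\eta-\psi/v .$$

\medskip\noindent{\bf The next state.}
Raise the counter $p_\beta$ to $p$. For every $i\in T$, add $\beta$ to $U_i$ and put $w_{i,\beta}=f_{p,v}$. This gives a state of age $t+1$; let $A'$ be its set. We have $A'\subseteq A$, because $f_{p,v}\in V_{p-1}$, $V_p\subseteq V_{p-1}$, and $I$ can only shrink.

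It remains to check that $\lambda$ vanishes on $A'$. Take a point of $A'$ in the layer $i$. With $U_i$ denoting the set before the change, there are three cases.
\begin{enumerate}
\item If $i\in T$, then $\beta\notin U_i$, so $\eta=1$ and $\psi=\varphi_p(f_{p,v})=v$.
\item If $i\notin T$ and $\beta\in U_i$, then $\eta=0$ and $\psi=\varphi_p(w_{i,\beta})-\varphi_p(w_{i,\beta})=0$.
\item If $i\notin T$ and $\beta\notin U_i$, then $x_\beta\in V_p$, so $\eta=0$ and $\psi=\varphi_p(x_\beta)=0$.
\end{enumerate}
Thus $A'\subseteq A_\lambda$. By induction $A'\in\CC_{j(R-t-1)}$, so $A_\lambda$ belongs to this class too. This proves (S), and $A\in\CC_{j(R-t)}$. \qed

\medskip

{\bf Proof of Theorem \ref{th:main}}: Combine Theorem \ref{th:Qn}, Theorem \ref{th:criterion} and (\ref{eq:exponent}). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Limits of the criterion}\label{sec:limit}

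No other choice of sections can improve Theorem \ref{th:Qn} by more than a constant factor.

\begin{theo}\label{th:limit}
If $Q_n\in\CC_E$, then $E\leq n+n\log(n^2+1)$. Consequently, the largest $E$ with $Q_n\in\CC_E$ has order of magnitude $n\log n$.
\end{theo}

{\bf Proof}: We show by induction on $E$ that every $A\subseteq Q_n$ in $\CC_E$ satisfies
$$2^E\leq|A|\,(n^2+1)^{\dim A},$$
where $\dim$ is the affine dimension. This is clear for $E=0$.

For $E\geq1$ take $j$ as in (S), and let $\mathcal B$ be the family of those sections $A_\lambda\neq A$ that belong to $\CC_{E-j}$. It is non-empty, by (S) applied to the linear form $G(\lambda)=\lambda(a)$ with $a\in A$. Every member of $\mathcal B$ has dimension less than $\dim A$, and is the intersection of $A$ with the affine hull of at most $n$ vertices. So $|\mathcal B|\leq2^{n^2}$.

Let $B\in\mathcal B$ have the least number of points, and put $\rho=|B|/|A|$ and $r=\lceil n^2/\rho\rceil$. A given member of $\mathcal B$ is missed by $r$ independent uniform points of $A$ with probability at most $e^{-n^2}$. Hence some $a_1,\dots,a_r\in A$ meet all members of $\mathcal B$. The form $G(\lambda)=\prod_i\lambda(a_i)$ has $G(\one)=1$, and it vanishes whenever $A_\lambda\in\CC_{E-j}$. So (S) forces $2^j\leq r\leq(n^2+1)/\rho$. Multiplying this by the induction hypothesis $2^{E-j}\leq\rho|A|\,(n^2+1)^{\dim A-1}$ completes the proof. \qed

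%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Implications in discrete geometry}\label{sec:geometry}

In this section $n$ is fixed, and $E$ is an exponent admitted by $Q_n$. One may take $E=4$ for $n=3$, and $E=(\frac14-o(1))\,n\log n$ for large $n$. By a cube we mean its set of $2^n$ vertices.

\begin{cor}
There is a $C_n$ such that, for every $N\geq2$, the grid $[N]^n$ has a subset with at least
$$N^n\,2^{-C_n(\log N)^{1/E}}$$
points that contains no axes-parallel cube.
\end{cor}

{\bf Proof}: Take $D=\lceil(\log N)^{1/E}\rceil$, restrict the corresponding coloring to $[N]^n$, and choose a largest color class. \qed

\medskip

In \cite{DP}, Gallai numbers are used to show that a $2$-colored solid square contains monochromatic squares that are not much smaller than itself. For cubes and many colors, our colorings limit statements of this kind.

\begin{cor}
There is a $\kappa_n>0$ such that, for all sufficiently large $c$, some $c$-coloring of $\R^n$ has no monochromatic axes-parallel cube whose edge-length $d\in\R$ satisfies
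$$1\leq d\leq2^{\kappa_n(\log c)^E}.$$
Consequently, $[0,1]^n$ has a $c$-coloring in which every monochromatic axes-parallel cube has edge-length less than $2^{-\kappa_n(\log c)^E}$.
\end{cor}

{\bf Proof}: Let $N=2^{D^E}$, and let $\chi$ color $[N]^n$ with at most $2^{CD}$ colors and no monochromatic copy of $Q_n$. For $x\in\R^n$ let $\bar x\in[N]^n$ have the coordinates $\lfloor x_i\rfloor\bmod N$. Color $x$ with $\chi(\bar x)$ together with the parities of all the numbers $\lfloor2x_i\rfloor$ and $\lfloor x_i/N\rfloor$. This uses at most $4^n2^{CD}$ colors.

Suppose that $x+dQ_n$ is monochromatic, with $1\leq d\leq N$. By the first parities, the fractional parts of $x_i$ and $x_i+d$ differ by less than $\frac12$. So each integer $\lfloor x_i+d\rfloor-\lfloor x_i\rfloor$ differs from $d$ by less than $\frac12$, and all these integers have the same value $d'\geq1$. The difference $\lfloor(x_i+d)/N\rfloor-\lfloor x_i/N\rfloor$ is $0$ or $1$, and by the second parities it is $0$. Hence the vertices of the cube are mapped onto $\bar x+d'Q_n\subseteq[N]^n$. This set is monochromatic under $\chi$, a contradiction.

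Taking the largest $D$ with $4^n2^{CD}\leq c$ gives the first statement. The second follows by scaling. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
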